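# On the Majority of Three for a Fixed Class and Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the realizable setting, for every class and distribution, we bound the moments of the error of Majority-of-Three, with worst-case consistent voters, from above and below by the squared error of one consistent hypothesis under $L^2$-bounded reweighting. The upper bound uses smaller sample sizes than the lower bound, and the two match up to constants for all polynomially regular rates. As a consequence, the VC dimension in the theorem of [Raw26, RZ26] can be replaced by a distribution-dependent quantity that is at most a constant times the expected VC dimension of the class on the sample.

## 1 Preliminaries, Notation, Bounds for Majority-of-Three

### 1.1 Basic Notation

Fix a probability measure $P$ on a measurable space $\mathcal X$. We write $P(u)\doteq\int u\,dP$ and identify sets with their indicators. The symbols $S,T$ denote independent samples from $P^m$. For a nonnegative random variable $\xi$ and an integer $q\ge1$, put $\|\xi\|_q\doteq(\mathbb E\xi^q)^{1/q}$. The variables $\sigma_1,\sigma_2,\dots$ are independent uniform signs. Logarithms are natural, and $C$ is a universal constant that may differ between occurrences.

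We make the customary measurability assumptions on suprema and their near-maximizers. They hold automatically for countable classes.

### 1.2 Realizability

Let $\mathcal H$ be a class of binary classifiers containing the target $f^\star$. Its VC dimension $d$ may be infinite. Replacing each $h$ by $h\Delta f^\star$ preserves shattered sets and commutes with majority votes. We therefore take $f^\star=\varnothing$, so that the error of $h$ is $P(h)$.

Our argument applies to any nonempty class $\mathcal U$ of functions $u:\mathcal X\to[0,1]$. We call $\mathcal U=\mathcal H$ the *binary case*. For a possibly empty sample $S=(X_1,\dots,X_m)$, let

$$\mathcal V(S)\doteq\{0\}\cup\{u\in\mathcal U\mid u(X_i)=0\text{ for all }i\}.$$

### 1.3 Consistent Selectors

A *selector* is a measurable map $A$ with $A(S)\in\mathcal V(S)$.

**Majority-of-Three Rule.** Given $n\ge3$ examples, form three disjoint samples $S^{(1)},S^{(2)},S^{(3)}$ of size $m\doteq\lfloor n/3\rfloor$. Let $u_a\doteq A_a(S^{(a)})$, where the three selectors may differ, and put

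$$Y\doteq P(u_1u_2)+P(u_1u_3)+P(u_2u_3).$$

In the binary case, the error region $\mathcal E_{\rm Maj}$ of the vote consists of the points lying in at least two of the $u_a$. Hence

$$P(u_1u_2)\le P(\mathcal E_{\rm Maj})\le Y.\tag{1}$$

Hanneke [Han16], building on Simon [Sim15], gave the first learner with the optimal error $O((d+\log(1/\delta))/n)$. For Majority-of-Three, the rate $O(d/n)$ in expectation is due to [AAHLZ24]. The optimal high-probability bound was proved in [Raw26] and simplified in [RZ26], which are the results closest to ours. As a function of $d,n,\delta$ alone, that bound has the best possible order. It can nevertheless be far from the truth for a given class and distribution, and it is vacuous when $d=\infty$.

### 1.4 Overlap Moments

For a weight function $g\ge0$, define

$$Z_g(S)\doteq\sup_{u\in\mathcal V(S)}P(gu),\qquad W_q(m)\doteq\sup_{g\ge0,\ P(g^2)\le1}\|Z_g(S)\|_q^2,\qquad S\sim P^m.$$

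Thus $Z_g$ is the error of the worst consistent hypothesis when test points are weighted by $g$. The weight is chosen before the sample is drawn. Note that $W_q(m)\le1$, and that $W_q(m)$ is nonincreasing in $m\ge0$. We compare it with the largest overlap of two selectors,

$$O_q(m)\doteq\sup_{A,A'}\big\|P\big(A(S)A'(T)\big)\big\|_q .$$

Let $w_j\doteq\frac12(\frac23)^j$ for $j\ge1$. Then $\sum_jw_j=1$ and $\sum_jjw_j=3$, so $\prod_jw_j^{-w_j}=27/4$.

**Theorem 1.1.** *For every $\mathcal U$ and $P$, all integers $m,q\ge1$, and all nonnegative integers $m_1,m_2,\dots$ with $\sum_jm_j\le m$,*

$$W_q(m)\ \le\ O_q(m)\ \le\ \prod_{j\ge1}W_q(m_j)^{w_j}.\tag{2}$$

*The value of $O_q(m)$ is unchanged if one requires $A=A'$.*

For example, take $J$ of the $m_j$ equal to $s$, starting from the first, and the rest equal to zero. Then $O_q(Js)\le W_q(s)^{1-(2/3)^J}$. So $W_q(s)\le\varepsilon$ implies $O_q(Js)\le e\varepsilon$ once $(3/2)^J\ge\log(1/\varepsilon)$. On every instance, the two sides of (2) therefore agree up to a constant factor in accuracy and a doubly logarithmic factor in sample size. Corollary 1.3 removes the latter factor for regular rates. Some change of sample size is necessary, by Proposition 2.7.

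Theorem 1.1 is proved in Section 2. We first derive its consequences.

**Proposition 1.2.** *For any three selectors, $\|Y\|_q\le3O_q(m)$. In the binary case, with $m_j$ as above,*

$$W_q(m)\ \le\ \sup_{A_1,A_2,A_3}\|P(\mathcal E_{\rm Maj})\|_q\ \le\ 3\prod_{j\ge1}W_q(m_j)^{w_j}.\tag{3}$$

*For general $\mathcal U$, if $W_q(s)\le B/(s+1)$ for all $0\le s\le m$, then $Y\le166B/n$ with probability at least $1-e^{-q}$.*

*Proof.* The first claim is Minkowski's inequality, and (3) then follows from (1) and (2).

For the last claim, choose $m_j=\lceil w_j(m+1)\rceil-1$. These integers have sum less than $m+1$ and satisfy $m_j+1\ge w_j(m+1)$. Since $m+1\ge n/3$,

$$\|Y\|_q\le3\prod_j\Big(\frac{B}{w_j(m+1)}\Big)^{w_j}=\frac{81B}{4(m+1)}\le\frac{243B}{4n}.$$

Markov's inequality gives $\Pr[Y>e\|Y\|_q]\le e^{-q}$, and $243e/4<166$. □

Call a positive function $r(m,q)$ of positive integers *regular*, with parameters $K,a\ge1$, if $r(1,q)\ge1$ for all $q$ and

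$$r(m',q')\le K\Big(\frac m{m'}\Big)^a\Big(\frac{q'}q\Big)^ar(m,q)\qquad\text{whenever }m'\le m,\ q'\ge q.$$

Examples are $(b+q)/m$, $(b\log(em)+q)/m$ and $m^{-b}+q/m$, for $b>0$. The next statement identifies exactly which regular rates the vote achieves on a given instance.

**Corollary 1.3.** *Fix $\mathcal H$, $P$ and a regular rate $r$. The following are equivalent.*

1. *There is $c_1\ge1$ such that $\Pr[P(\mathcal E_{\rm Maj})>c_1r(m,q)]\le e^{-q}$ for all $m,q\ge1$ and all selectors.*
2. *There is $c_2\ge1$ such that $\Pr[Z_g(S)^2>c_2r(m,q)]\le e^{-q}$ for all $m,q\ge1$ and all $g\ge0$ with $P(g^2)\le1$.*

*The best constants $c_1,c_2$ agree up to a factor depending only on $K$ and $a$.*

*Proof.* Suppose $\xi\ge0$ satisfies $\Pr[\xi>c\,r(m,q)]\le e^{-q}$ for every $q$. Regularity gives $\Pr[\xi>cKi^ar(m,q)]\le e^{-iq}$ for integers $i\ge1$. Splitting the range of $\xi$ at these thresholds and applying Minkowski's inequality,

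$$\|\xi\|_q\le cK'r(m,q),\qquad K'\doteq K\sum_{i\ge0}(i+1)^ae^{-i}.\tag{4}$$

Assume the first statement. By (3) and (4), $W_q(m)\le c_1K'r(m,q)$. Markov's inequality gives the second statement with $c_2=e^2K'c_1$.

Assume the second statement. Since $\|Z_g\|_q^2\le\|Z_g^2\|_q$, (4) gives $W_q(s)\le c_2K'r(\max\{s,1\},q)$ for $s\ge1$. This also holds for $s=0$, because $r(1,q)\ge1$. Choose $m_j=\lfloor w_jm\rfloor$, so that $w_jm/2\le\max\{m_j,1\}\le m$. By regularity,

$$W_q(m_j)\le c_2KK'(2/w_j)^ar(m,q).$$

Now (3) and Markov's inequality give the first statement with $c_1=3eKK'(27/2)^ac_2$. □

### 1.5 Explicit Rates

Since $W_q$ involves only one sample, ordinary uniform convergence controls it. Define the weighted Rademacher parameter

$$D\doteq\max_{1\le s\le m}\ \sup_{g\ge0,\ P(g^2)\le1}\ \frac1s\Big(\mathbb E\sup_{u\in\mathcal U}\sum_{i=1}^s\sigma_ig(X_i)u(X_i)\Big)^2 .$$

It depends on $\mathcal U$, $P$ and $m$.

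**Theorem 1.4.** *For every $\mathcal U$, $P$, $n\ge3$ and $\delta\in(0,1)$, and any three selectors, with probability at least $1-\delta$,*

$$Y\le\frac{2500\,\big(D+\lceil\log(1/\delta)\rceil\big)}{n}.$$

*In the binary case, the same bound holds for $P(\mathcal E_{\rm Maj})$.*

*Proof.* We use Bousquet's inequality [Bou02]. It concerns $\xi=\sup_\psi\sum_{i\le s}\psi(X_i)$, where the $X_i$ are i.i.d. and every $\psi$ is centered, bounded above by $1$, and of variance at most $1$. It states that

$$\Pr\Big[\xi\ge\mathbb E\xi+\sqrt{2x(s+2\mathbb E\xi)}+x/3\Big]\le e^{-x}\qquad(x>0).$$

Fix $1\le s\le m$ and $g\ge0$ with $P(g^2)\le1$. Put

$$G\doteq\sup_{u\in\mathcal U}\Big(P(gu)-\frac1s\sum_{i\le s}g(X_i)u(X_i)\Big).$$

Then $Z_g\le\max\{G,0\}$ and $G\le1$. Symmetrization gives $0\le\mathbb EG\le2\sqrt{D/s}$.

The functions $\psi=P(gu)-gu$ satisfy Bousquet's assumptions, and $s+2\mathbb E[sG]\le3s$. For $x\le s/6$ we have $\sqrt{6x/s}+x/(3s)\le\sqrt{7x/s}$, and for $x>s/6$ we have $\sqrt{7x/s}>1$. Hence

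$$\Pr\big[G>\mathbb EG+\sqrt{7x/s}\big]\le e^{-x}\qquad\text{for all }x>0.$$

Thus $(G-\mathbb EG)_+^2$ is stochastically dominated by $7/s$ times a standard exponential variable, whose $L^q$ norm is $(q!)^{1/q}\le q$. It follows that

$$W_q(s)\le\big(2\sqrt{D/s}+\sqrt{7q/s}\big)^2\le\frac{8D+14q}{s}.$$

Together with $W_q(s)\le1$, this gives $(s+1)W_q(s)\le8D+15q$ for $0\le s\le m$. Apply Proposition 1.2 with $q=\lceil\log(1/\delta)\rceil$, and then (1). □

Let $\mathrm{VC}(\mathcal H|_S)$ be the size of the largest set of sample points shattered by $\mathcal H$. It never exceeds $d$, so the next corollary contains the bound of [Raw26, RZ26].

**Corollary 1.5.** *In the binary case, for any three selectors, with probability at least $1-\delta$,*

$$P(\mathcal E_{\rm Maj})\le C\,\frac{\mathbb E_{S\sim P^m}\mathrm{VC}(\mathcal H|_S)+\log(e/\delta)}{n}.$$

*Proof.* Haussler's bound [Hau95] says that a class of VC dimension $v$ has $L^2$ covering numbers at most $(C/t)^{Cv}$ at radius $t\in(0,1]$, under any probability measure. Apply it to the measure with masses proportional to $g(X_i)^2$, $i\le s$. Dudley's entropy integral then gives

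$$\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_{i\le s}\sigma_ig(X_i)h(X_i)\le C\Big(\mathrm{VC}(\mathcal H|_S)\sum_{i\le s}g(X_i)^2\Big)^{1/2}.$$

Averaging over $S$ and using Cauchy–Schwarz yields $D\le C\,\mathbb E\,\mathrm{VC}(\mathcal H|_S)$. Now apply Theorem 1.4. □

For a real-valued class $\mathcal F$, let

$$\mathfrak R_n(\mathcal F)\doteq\sup_{x_1,\dots,x_n}\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_if(x_i),$$

where points may repeat. For VC classes $\mathfrak R_n^2\le Cd/n$, and in this form the theorem extends to real-valued classes.

**Corollary 1.6.** *Let $f_a\in\mathcal F$ be computed from the $a$-th of the three labeled samples.*

1. *Suppose $\mathcal F$ is $[0,1]$-valued, the labels are the values of some $f^\star\in\mathcal F$, and each $f_a$ interpolates its sample. With probability at least $1-\delta$, the pointwise median $\hat f$ of $f_1,f_2,f_3$ satisfies*
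$$P\big((\hat f-f^\star)^2\big)\le10^4\,\mathfrak R_n(\mathcal F)^2+\frac{2500\lceil\log(1/\delta)\rceil}{n}.$$
2. *Suppose the examples $(x,y)$ are i.i.d. with $y\in\{-1,1\}$, and almost surely $yf_a(x)\ge\gamma>0$ on all of the $a$-th sample. With probability at least $1-\delta$, the majority of the three signs has error at most*
$$10^4\,\frac{\mathfrak R_n(\mathcal F)^2}{\gamma^2}+\frac{2500\lceil\log(1/\delta)\rceil}{n}.$$

*Proof.* We first show that $D\le4n\,\mathfrak R_n(\mathcal U)^2$ for every $\mathcal U$. Fix points $x_1,\dots,x_s$ with $s\le m$, and set

$$\Phi(b)\doteq\mathbb E\sup_{u\in\mathcal U}\sum_{i\le s}\sigma_ib_iu(x_i).$$

This function is convex and even in each coordinate, so it is nondecreasing in each $b_i\ge0$.

Suppose $b\ge0$ and $\sum_ib_i^2=n/2$. Repeat $x_i$ exactly $n_i=\lceil b_i^2\rceil$ times. This uses at most $n/2+s\le n$ points, and adding further points cannot decrease an unnormalized Rademacher average. A sum of $n_i$ signs is symmetric, and by Khintchine's inequality its mean absolute value is at least $\sqrt{n_i/2}\ge b_i/\sqrt2$. Jensen's inequality, applied to these absolute values, gives $n\mathfrak R_n(\mathcal U)\ge\Phi(b)/\sqrt2$. By homogeneity, for every $b\ge0$,

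$$\Phi(b)\le2\sqrt n\,\mathfrak R_n(\mathcal U)\Big(\sum_ib_i^2\Big)^{1/2}.$$

Taking $x_i=X_i$ and $b_i=g(X_i)$ and averaging proves the bound on $D$.

For the first statement, let $\mathcal U=\{|f-f^\star|: f\in\mathcal F\}$. At each point, at least two of the $u_a$ are as large as $|\hat f-f^\star|$, so $P((\hat f-f^\star)^2)\le Y$. The contraction inequality gives $\mathfrak R_n(\mathcal U)\le\mathfrak R_n(\mathcal F)$.

For the second statement, work on labeled examples and let $\mathcal U$ consist of the functions $\min\{1,(1-yf(x)/\gamma)_+\}$. Wherever the vote errs, at least two of the $u_a$ equal $1$, so its error is at most $Y$. Contraction gives $\mathfrak R_n(\mathcal U)\le\mathfrak R_n(\mathcal F)/\gamma$.

Both statements now follow from Theorem 1.4. □

The corresponding bounds of [SST10] for a single predictor have an additional factor $\log^3n$ on the Rademacher term. A logarithmic loss is unavoidable for an arbitrary single interpolant, already for VC classes [HLW94].

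When $\mathcal F$ is the convex hull of a class of VC dimension $d$, the second statement gives $O((d/\gamma^2+\log(1/\delta))/n)$, the optimal weak-to-strong rate of [LR22]. For three large-margin voters, [HL25] proved the corresponding rate in expectation. High-probability bounds using bagging appear in [Lar23, CLZ26].

Theorem 1.1 also applies when uniform convergence fails altogether.

**Example 1.7.** Let $\mathcal H=\{\varnothing,h_1,h_2,\dots\}$, where the $h_i$ are independent events of probability $\rho\in(0,1)$. Almost every sample is shattered. So Corollary 1.5 is vacuous, and a single selector can have error $\rho$ at every sample size.

For $g\ge0$ with $P(g^2)\le1$, write $P(gh_i)=\rho P(g)+a_i$. Bessel's inequality gives $\sum_ia_i^2\le\rho$. Let $I_i$ indicate that $h_i$ misses a sample of size $s\ge1$. Then

$$Z_g\le\rho+\Big(\sum_ia_i^2I_i\Big)^{1/2},\qquad\Big\|\sum_ia_i^2I_i\Big\|_q\le\rho e^{-s\rho/q}\le\frac q{es}.$$

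Thus $W_q(s)\le2\rho^2+q/s$. Proposition 1.2, with $B=2\rho^2(m+1)+2q$, bounds the error of the vote by $C(\rho^2+\log(e/\delta)/n)$ with probability at least $1-\delta$.

## 2 Main Results

It remains to prove Theorem 1.1. The proof is the same for the overlap of any number $k\ge2$ of voters, so we give it in that form. For independent $S^{(1)},\dots,S^{(k)}\sim P^m$, define

$$O_{q,k}(m)\doteq\sup_{A_1,\dots,A_k}\Big\|P\Big(\prod_{a=1}^kA_a(S^{(a)})\Big)\Big\|_q,\qquad W_{q,k}(m)\doteq\sup_{g\ge0,\ P(g^{k/(k-1)})\le1}\|Z_g(S)\|_q^k.$$

In this section,

$$w_j\doteq\frac{k-1}k\Big(\frac k{2k-1}\Big)^j.$$

These weights sum to $1$. For $k=2$, all definitions agree with those of Section 1.

**Theorem 2.1.** *For every $\mathcal U$ and $P$, all integers $k\ge2$ and $m,q\ge1$, and all nonnegative integers $m_j$ with $\sum_jm_j\le m$,*

$$W_{q,k}(m)\le O_{q,k}(m)\le\prod_{j\ge1}W_{q,k}(m_j)^{w_j}.$$

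*The value of $O_{q,k}(m)$ is unchanged if all $k$ selectors are required to be equal.*

The error region of a majority of $2k-1$ voters is a union of $\binom{2k-1}k$ intersections of $k$ error regions. So (3) extends to these majorities, with $W_{q,k}$ in place of $W_q$ and $\binom{2k-1}k$ in place of $3$.

We begin with the test-tuple identity used in [AAHLZ24] for $q=1$ and in [Raw26, RZ26] for general $q$. For a selector $A$, write $u_S\doteq A(S)$. For $X=(x_1,\dots,x_q)\in\mathcal X^q$, define

$$F(S,X)\doteq\prod_{\ell=1}^qu_S(x_\ell),\qquad p_X\doteq\mathbb E_SF(S,X),\qquad R(A)\doteq\int p_X^k\,dP^q(X).$$

**Lemma 2.2.** *We have $O_{q,k}(m)^q=\sup_AR(A)$, and $R(A)$ is the $q$-th moment of the overlap when all selectors equal $A$.*

*Proof.* Write the $q$-th power of the overlap as an integral over $X$. By Tonelli's theorem and independence of the samples, its expectation is $\int\prod_ap_X^{(a)}\,dP^q$, where $p^{(a)}$ corresponds to $A_a$. By Hölder's inequality this is at most $\prod_aR(A_a)^{1/k}$, with equality when the selectors coincide. □

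**Lemma 2.3.** *We have $W_{q,k}(m)\le O_{q,k}(m)$.*

*Proof.* Let $g\ge0$ satisfy $P(g^{k/(k-1)})\le1$. For every selector, Hölder's inequality on $\mathcal X^q$ gives

$$\mathbb E\,P(gu_S)^q=\int p_X\prod_{\ell=1}^qg(x_\ell)\,dP^q(X)\le R(A)^{1/k}\le O_{q,k}(m)^{q/k}.$$

Choose $A$ with $P(gu_S)\ge(1-\kappa)Z_g(S)$, let $\kappa\downarrow0$, and take the supremum over $g$. □

For the upper bound we reveal the test points one at a time, as in [Raw26]. Each revealed point biases the law of the training sample. In [Raw26, RZ26], the slack in a VC estimate pays for this bias. We have no such estimate. Instead, we cut the sample into blocks and prove one inequality for each block. The bias of a block is a cost in its own inequality and a gain in the later ones, and geometric weights make these terms cancel. The blocks occur only in the analysis.

The individual steps are forms of the standard change-of-measure argument behind the Gibbs variational principle. The geometric weighting is in the spirit of the iteration lemma of [GG82].

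Fix a selector with $R\doteq R(A)>0$. Since $W_{q,k}$ is nonincreasing, we may enlarge $m_1$ and assume $\sum_jm_j=m$. Choose $J$ such that $m_j=0$ for $j>J$. Cut $S$ into consecutive blocks $B_1,\dots,B_J$ of sizes $m_1,\dots,m_J$, and let $B_{J+1}$ be empty. Consistency will be used only through

$$u_S\in\mathcal V(B_j),\qquad1\le j\le J+1.\tag{5}$$

Abbreviate $W_{(j)}\doteq W_{q,k}(m_j)$. Since $R>0$, we have $P(u_S)>0$ with positive probability. Taking $g=1$ and using (5) shows that $W_{(j)}>0$.

Let $Q$ be the probability law of $(S,X)$ whose density with respect to $P^m\otimes P^q$ is

$$\varphi(S,X)\doteq\frac{F(S,X)\,p_X^{k-1}}R .$$

For $0\le j\le J+1$ and $0\le\ell\le q$, let $\varphi_{j,\ell}$ be the marginal density of $(B_1,\dots,B_j,x_1,\dots,x_\ell)$, obtained by integrating out the other variables. In particular,

$$\varphi_{0,0}=1,\qquad\varphi_{0,q}=p_X^k/R,\qquad\varphi_{J,q}=\varphi,\qquad\varphi_{J+1,\ell}=\varphi_{J,\ell}.$$

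Evaluated at $(S,X)\sim Q$, all these densities are almost surely positive and finite.

For $1\le j\le J+1$ and $1\le\ell\le q$, define the random weight function

$$g_{j,\ell}(x)\doteq\left(\frac{\varphi_{j-1,\ell}(B_{<j},x_{<\ell},x)}{\varphi_{j-1,\ell-1}(B_{<j},x_{<\ell})}\right)^{(k-1)/k}.$$

It is determined by $(B_{<j},x_{<\ell})$. The ratio is a conditional density, so $P(g_{j,\ell}^{k/(k-1)})=1$ almost surely. Put $Z_{j,\ell}\doteq Z_{g_{j,\ell}}(B_j)$ and

$$\alpha_{j,\ell}\doteq\frac{g_{j,\ell}(x_\ell)\,u_S(x_\ell)}{Z_{j,\ell}}\cdot\frac{\varphi_{J,\ell-1}}{\varphi_{J,\ell}},\qquad
\beta_{j,\ell}\doteq\frac{Z_{j,\ell}^q}{W_{(j)}^{q/k}}\cdot\frac{\varphi_{j-1,q}}{\varphi_{j,q}},\qquad
\tau_j\doteq\frac{\varphi_{j-1,0}}{\varphi_{J,0}}.$$

**Lemma 2.4.** *Under $Q$, each of $\alpha_{j,\ell}$, $\beta_{j,\ell}$ and $\tau_j$ is almost surely positive and finite, and has expectation at most $1$.*

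*Proof.* Condition on $(S,x_{<\ell})$. This fixes $g_{j,\ell}$ and $Z_{j,\ell}$, and $x_\ell$ has density $\varphi_{J,\ell}/\varphi_{J,\ell-1}$ with respect to $P$. Since $g_{j,\ell}(x_\ell)u_S(x_\ell)>0$ almost surely, we have $P(g_{j,\ell}u_S)>0$ almost surely. By (5),

$$0<P(g_{j,\ell}u_S)\le Z_{j,\ell}\le1.$$

This proves that all the variables are positive and finite. Integrating over $x_\ell$ cancels its density, so

$$\mathbb E_Q[\alpha_{j,\ell}\mid S,x_{<\ell}]\le\frac{P(g_{j,\ell}u_S)}{Z_{j,\ell}}\le1.$$

Next condition on $(B_{<j},X)$. This also fixes $g_{j,\ell}$, and $B_j$ has density $\varphi_{j,q}/\varphi_{j-1,q}$ with respect to $P^{m_j}$. By the definition of $W_{(j)}$,

$$\mathbb E_Q[\beta_{j,\ell}\mid B_{<j},X]\le W_{(j)}^{-q/k}\int Z_{g_{j,\ell}}(b)^q\,dP^{m_j}(b)\le1.$$

For an empty block, the density ratio is $1$ and the integral is over a single point.

Finally, $S$ has density $\varphi_{J,0}$, so $\mathbb E_Q\tau_j\le\int\varphi_{j-1,0}\,dP^m=1$. □

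Let $L_j\doteq\varphi_{j,q}/\varphi_{0,q}$. This is the conditional density of the first $j$ blocks given the test tuple, and it measures the bias mentioned above. We have $L_0=1$ and $L_{J+1}=L_J$.

**Lemma 2.5.** *For $1\le j\le J+1$, $Q$-almost surely,*

$$\tau_1\,\tau_j^{k-1}\prod_{\ell=1}^q\alpha_{j,\ell}^k\,\beta_{j,\ell}^{k/q}\ =\ \frac R{W_{(j)}^q}\cdot\frac{L_{j-1}^{2k-1}}{L_j^k}.\tag{6}$$

*Proof.* The powers of $Z_{j,\ell}$ cancel within each factor. The ratios that depend on $\ell$ telescope, giving

$$\prod_{\ell=1}^q\alpha_{j,\ell}^k\beta_{j,\ell}^{k/q}
=\Big(\frac{\varphi_{j-1,q}}{\varphi_{j-1,0}}\Big)^{k-1}\Big(\frac{F\,\varphi_{J,0}}{\varphi}\Big)^k\frac1{W_{(j)}^q}\Big(\frac{L_{j-1}}{L_j}\Big)^k.$$

By the definition of $\varphi$ and the identity $p_X^k=R\varphi_{0,q}$,

$$\Big(\frac F\varphi\Big)^k=\frac{R^k}{p_X^{k(k-1)}}=\frac R{\varphi_{0,q}^{k-1}}.$$

The product therefore equals

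$$\frac R{W_{(j)}^q}\cdot\frac{L_{j-1}^{2k-1}}{L_j^k}\cdot\frac{\varphi_{J,0}^k}{\varphi_{j-1,0}^{k-1}}.$$

The last fraction is $1/(\tau_1\tau_j^{k-1})$. □

We now combine these identities so that every $L_j$ disappears.

**Proposition 2.6.** *We have $R^{1/q}\le\prod_{j\ge1}W_{q,k}(m_j)^{w_j}$.*

*Proof.* Put $v_j\doteq w_j$ for $j\le J$, and

$$v_{J+1}\doteq\sum_{j>J}w_j=\frac k{k-1}\,w_J.$$

The $v_j$ are positive and sum to $1$. Since $(2k-1)w_{j+1}=kw_j$ and $L_0=1$,

$$\prod_{j=1}^J\Big(\frac{L_{j-1}^{2k-1}}{L_j^k}\Big)^{v_j}=L_J^{-kw_J}.$$

The corresponding factor for $j=J+1$ is $L_J^{(k-1)v_{J+1}}=L_J^{kw_J}$, which cancels this product. Taking logarithms in (6) and summing with weights $v_j$ thus gives, almost surely,

$$\log R-q\sum_{j=1}^{J+1}v_j\log W_{(j)}
=\sum_{j=1}^{J+1}v_j\Big[\log\tau_1+(k-1)\log\tau_j+\sum_{\ell=1}^q\Big(k\log\alpha_{j,\ell}+\frac kq\log\beta_{j,\ell}\Big)\Big].$$

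The left side is a constant. On the right, bound each logarithm using $\log t\le t-1$ and take expectations under $Q$. By Lemma 2.4, the constant is at most $0$. Since $m_j=0$ for every $j>J$, this is the claimed inequality. □

Lemmas 2.2 and 2.3 and Proposition 2.6 prove Theorem 2.1, and $k=2$ gives Theorem 1.1. We finish by showing that its two sides cannot be placed at the same sample size.

**Proposition 2.7.** *There is no universal constant $C$ such that $O_q(m)\le CW_q(m)$ for all finite binary classes, all distributions, and all $m,q$.*

*Proof.* Let $P$ be uniform on $N$ points, let $\mathcal H$ contain all subsets, and take $m=\lceil\frac12N\log N\rceil$. We fix $q$ and let $N\to\infty$. Put $\rho\doteq(1-1/N)^m$, so that $\rho\sqrt N\to1$.

Let $A(S)$ be the set of unseen points. The $i$-th factorial moment of $|A(S)\cap A(T)|$ is $N(N-1)\cdots(N-i+1)(1-i/N)^{2m}$, which tends to $1$. Hence $\liminf NO_q(m)\ge\|\Pi\|_q$, where $\Pi$ is Poisson with mean $1$.

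On the other hand, let $g\ge0$ satisfy $P(g^2)\le1$. Then $\sqrt N Z_g=\sum_xa_xI_x$, where $a_x=g(x)/\sqrt N$ satisfies $\sum_xa_x^2\le1$ and $I_x$ indicates that $x$ is unseen. Any $i$ distinct points are all unseen with probability at most $\rho^i$. Expanding over partitions $\pi$ of $\{1,\dots,q\}$,

$$\mathbb E\Big(\sum_xa_xI_x\Big)^q\le\sum_\pi\prod_{E\in\pi}\Big(\rho\sum_xa_x^{|E|}\Big).$$

A singleton part contributes at most $\rho\sqrt N\to1$, and a larger part contributes at most $\rho\to0$. Hence $\limsup NW_q(m)\le1$. Since $\|\Pi\|_q\to\infty$ as $q\to\infty$, the claim follows. □
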